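# Global Interpretability Beyond Trees: Deterministic Algorithms for Free Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Free binary decision diagrams (FBDDs) are a standard example of an interpretable model. Yet deciding whether an FBDD ignores a feature is as hard as deciding whether two FBDDs are equivalent, a problem whose derandomization has been open since 1980. We give a deterministic algorithm that decides equivalence, and finds the minimum global sufficient reason, in time $2^{\tilde O(\sqrt s)}$ for every FBDD of size $s$. To our knowledge, no deterministic bound of the form $2^{s^{1-\varepsilon}}$ was known. A second algorithm runs in polynomial time when each feature is tested at boundedly many nodes, with no assumption on the order of the tests. Both algorithms are identity tests for arbitrary syntactically multilinear algebraic branching programs. In the opposite direction, we show that global completion counting is #P-hard on FBDDs, although its local form is easy.

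## 1 Introduction

A local explanation concerns one prediction, whereas a global explanation must be valid for all inputs. Bassan, Amir and Katz (2024) compared the two by computational complexity. They found that the global problem can be the easier one: for decision trees, minimum sufficient reasons are NP-hard locally and tractable globally.

They state their polynomial bounds for FBDDs, which generalize trees by sharing nodes. However, their algorithms inspect pairs of root-to-leaf paths, and an FBDD can have exponentially many paths. This gap contains a classical open problem. Place two FBDDs under a new root. The root's feature is globally redundant exactly when the two are equivalent. FBDD equivalence has a randomized polynomial-time test (Blum, Chandra and Wegman, 1980), but no deterministic one is known (see Darwiche and Marquis, 2002).

**Our contributions.** We give deterministic algorithms for equivalence and for global sufficiency, redundancy and necessity. Here $n$ is the number of features and $s$ is the size of the diagram.

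1. **All diagrams.** These problems can be solved in time $2^{O(\sqrt s\log^{3/2}s)}$. The algorithm needs only the model's expected predictions under a fixed list of product distributions.
2. **Few contexts.** The context of a node is the set of features tested above it. If each feature is tested in at most $c$ contexts, time $n^{O(c\log s)}$ suffices.
3. **Bounded width.** If each feature is tested at no more than $k$ nodes, time $2^{k^{O(1)}}n^{O(k\log 2k)}$ suffices.

We also prove that global completion counting is #P-hard already for $k=3$.

We do not obtain polynomial time for all FBDDs. In particular, the first bound is no better than $2^n$ when $s\ge n^2$. The main text sketches the arguments, and the appendix contains complete proofs.

## 2 Preliminaries

**Setting.** The features are $[n]=\{1,\dots,n\}$, with $n\ge2$. We identify a function $f:\{0,1\}^n\to\mathbb Q$ with its unique multilinear polynomial. At a point $a\in[0,1]^n$, this polynomial gives the expected prediction when the features are independent with means $a_i$. We write $x^U=\prod_{i\in U}x_i$, and $\partial_U$ for the derivative with respect to all variables in $U$. Logarithms are base 2. Running times omit a factor polynomial in the input length.

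**Models.** An FBDD is a rooted acyclic graph with leaves labeled 0 or 1. Each internal node tests a feature and has a 0-child and a 1-child. No path tests a feature twice.

We work in a more general model. A *diagram* is an acyclic multigraph with a source $\mathrm{src}$ and a sink $\mathrm{snk}$, in which every node lies on a source-to-sink path. Each edge is labeled by a rational number or by a variable $x_i$, and no path has two $x_i$-edges. Let $[u,v]$ be the sum, over paths from $u$ to $v$, of the product of the labels. The diagram computes the multilinear polynomial $[\mathrm{src},\mathrm{snk}]$. Diagrams are also called syntactically multilinear algebraic branching programs.

To turn an FBDD into a diagram, consider a node $v$ that tests $i$ and has children $v_0,v_1$. Give it an edge to $v_0$ labeled $1$, and an $x_i$-edge to a new node. Join the new node to $v_1$ with label $1$ and to $v_0$ with label $-1$. Finally, join each leaf to the sink by an edge carrying its value. Diagrams also express rational-valued leaves and additive ensembles of FBDDs.

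By subdividing edges, we assume that the head of a variable edge has no other incoming edge.

**Parameters.** The *size* $s$ is the number of edges. Discarding unused features, we may assume $n\le s$. Let $\mathrm{Pre}(v)$ be the set of features appearing on some path from the source to $v$. If an $x_i$-edge has tail $u$, then $\mathrm{Pre}(u)$ is a *context* of $i$. We use three further parameters:

- the *width* $k$, the largest number of edges labeled by one variable;
- $c\le k$, the largest number of distinct contexts of one feature;
- $\sigma\le s$, the total number of (feature, context) pairs.

For an FBDD, the width is the largest number of nodes testing one feature. An ordered diagram (OBDD) that tests every feature on every path has $c=1$, whatever its width.

## 3 Local and Global Explanation Forms

We use the queries of Bassan et al. (2024). Let $(x_S;z_{\bar S})$ agree with $x$ on $S$ and with $z$ elsewhere.

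**Sufficient reasons.** A set $S$ is *sufficient at $x$* if $f(x_S;z_{\bar S})=f(x)$ for all $z$. It is *globally sufficient* if it is sufficient at every $x$. The queries CSR and G-CSR check a given set, locally and globally. The queries MSR and G-MSR ask for a small one.

> **G-MSR (Global Minimum Sufficient Reason)**
> **Input:** A model $f$ and an integer $b$.
> **Output:** Whether $f$ has a globally sufficient set of size at most $b$.

**Redundant and necessary features.** Feature $i$ is *redundant at $x$* (FR) if deleting it from any sufficient set leaves a sufficient set. It is *necessary at $x$* (FN) if every sufficient set contains it. G-FR and G-FN ask whether this holds at every $x$. We consider G-FN only for Boolean-valued models.

**Counting completions.** CC asks for $\Pr_z[f(x_S;z_{\bar S})=f(x)]$ with $z$ uniform. G-CC asks for the same probability with $x$ also uniform and independent of $z$.

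We call G-CSR, G-MSR, G-FR and G-FN the *global decision queries*.

**Proposition 1.** *Each global decision query reduces to testing at most $n$ diagrams for being identically zero. These diagrams have size at most $2s+5$ and width at most $2k$, and their parameters $c$ and $\sigma$ are no larger than those of the input.*

Likewise, two diagrams are equivalent exactly when their difference is zero. From now on, $h$ denotes the polynomial computed by the diagram under test.

## 4 Properties of Diagrams

### 4.1 Factoring Through a Band

Different paths read features in different orders. We align them by counting how much of a chosen set lies behind them.

Fix $S\subseteq\mathrm{Pre}(\mathrm{snk})$. The *level* of a node $v$ is $|\mathrm{Pre}(v)\cap S|$, and the level of an edge is that of its tail. A *band of length $t\ge1$* is an integer interval $[\ell,\ell+t)\subseteq[0,|S|)$.

Edges $e,e'$ are *linked* if some path has first edge $e$ and last edge $e'$, where $e=e'$ is allowed. Let $\mathrm{seg}(e,e')$ be the sum of the label products of these paths, and let
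$$X(e,e')=\mathrm{Pre}(\mathrm{head}\,e')\setminus\mathrm{Pre}(\mathrm{tail}\,e).$$

**Proposition 2.** *Let $W$ be the set of features labeling edges whose levels lie in a given band of length $t$, and let $K=W\cap S$. Then*
$$\partial_{S\setminus K}\,h=\sum_{(e,e')}\mathrm{seg}(e,e')\,r_{e,e'},\tag{1}$$
*where the sum is over a set of linked pairs. For each pair, with $X=X(e,e')$:*

1. *$|X\cap K|\ge t$;*
2. *$\mathrm{seg}(e,e')$ uses only variables in $X\cap W$;*
3. *$r_{e,e'}$ is multilinear and uses no variable in $X$.*

Regard both sides of (1) as polynomials in the variables of $K$. Whatever the $r_{e,e'}$ are, the right side lies in a space of dimension at most $s^22^{|K|-t}$. This is a proper subspace as soon as $t>2\log s$. Both algorithms use this fact.

### 4.2 Well-Separated Monomials Are Scarce

Give each feature an integer weight, and let the weight of a monomial be the sum of the weights of its variables.

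**Proposition 3.** *Let $h\ne0$ be computed by a diagram of size at most $s$ with at most $\sigma$ (feature, context) pairs. Put $t=\lfloor2\log s\rfloor+1$ and $d=\lceil\sqrt{2t\sigma}\rceil+t$. Suppose that any two minimum-weight monomials of $h$ differ in more than $d$ variables. Then there are at most $(n+1)^d$ of them.*

*Proof Sketch.* Otherwise these monomials shatter a set $S$ of size $d$. Some band for $S$ involves at most $d$ features, so each minimum-weight monomial is determined by its variables outside that band. This forces full rank, which (1) forbids. See Appendix B.

### 4.3 Repairing a Base Point

For $a\in\mathbb Q^n$, let $p|_{K,a}$ be $p$ with $x_j=a_j$ substituted for all $j\notin K$. Let $\mu_{K,a}=\prod_{i\in K}(x_i-a_i)$.

**Definition 1.** A *check* $\theta$ consists of a set $K\subseteq[n]$ and a list of pairs $(p_j,T_j)$ with $T_j\subseteq K$ and $\sum_j2^{-|T_j|}<1$. Each $p_j$ is either $1$ or a polynomial $\mathrm{seg}(e,e')$, and it uses no variable in $K\setminus T_j$. A point $a$ *passes* $\theta$ if
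$$\mu_{K,a}\notin V_\theta(a):=\mathrm{span}\{\,p_j|_{K,a}\cdot x^U:\ j\text{ arbitrary},\ U\subseteq K\setminus T_j\,\}.$$

**Proposition 4.** *Given $N$ checks, each with $|K|\le\kappa$ and at most $R$ pairs, a point passing all of them can be found deterministically in time polynomial in $N$, $R$ and $2^\kappa$.*

*Proof Sketch.* The proper subspace $V_\theta(a)$ does not depend on the coordinates of $a$ in $K$. Hence a failed check can be repaired by changing only those coordinates. The repair may break other checks, but it can be chosen to increase a bounded sum of matrix ranks. See Appendix C.

## 5 The Computational Complexity of Global Interpretation

Table 1 summarizes the consequences for FBDDs.

| Query | Local | Global, fixed width $k\ge3$ | Global, all FBDDs |
|---|---|---|---|
| CSR | PTIME | **PTIME** | $\mathbf{2^{\tilde O(\sqrt s)}}$ |
| MSR | NP-complete | **PTIME** | $\mathbf{2^{\tilde O(\sqrt s)}}$ |
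| FR | coNP-complete | **PTIME** | $\mathbf{2^{\tilde O(\sqrt s)}}$ |
| FN | PTIME | **PTIME** | $\mathbf{2^{\tilde O(\sqrt s)}}$ |
| CC | PTIME | **#P-hard** | **#P-hard** |

*Table 1. The global entries are proved here, and their algorithms are deterministic. The local entries, for unrestricted FBDDs, are due to Barceló et al. (2020) and Huang et al. (2023).*

### 5.1 The General Case

**Theorem 1.** *Given $n$, $s$ and $\sigma$, one can list points of $(0,1]^n$ in deterministic time $n^{O(\sqrt{\sigma\log s}+\log s)}$ with the following property. Every nonzero polynomial computed by a diagram on $n$ features, with size at most $s$ and at most $\sigma$ (feature, context) pairs, is nonzero at some listed point.*

*Consequently, equivalence and all global decision queries can be decided in deterministic time $2^{O(\sqrt s\log^{3/2}s)}$, for all diagrams and in particular for all FBDDs.*

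*Proof Sketch.* A first weight function distinguishes any two monomials that differ in at most $d$ variables. By Proposition 3, few monomials then have minimum weight. A second weight function distinguishes those. See Appendix B.

The theorem also applies to diagrams of any polynomial size that have $\sigma\le n^{2-\varepsilon}$. For these it gives time $2^{\tilde O(n^{1-\varepsilon/2})}$.

### 5.2 The Globally Interpretable Case

With access to the diagram itself, we can do much better when no feature is tested in many ways.

**Theorem 2.** *For diagrams with at most $c$ contexts per feature, zero testing, equivalence and all global decision queries can be solved in deterministic time $n^{O(c\log s)}$.*

**Theorem 3.** *For diagrams of width $k$, the same problems can be solved in deterministic time $2^{k^{O(1)}}n^{O(k\log 2k)}$.*

*Proof Sketch.* Find a point $a$ that passes a suitable family of checks on small sets. Expand $h$ around $a$, and let $S$ be the set of variables in a term of lowest degree. If $S$ is large, some band has a small set $K$. After substituting $a$ outside $K$, the left side of (1) becomes a nonzero multiple of $\mu_{K,a}$, so $a$ fails a check. Thus $S$ is small and can be found by enumeration. See Appendices D and E.

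The local problem stays hard under these restrictions.

**Proposition 5.** *MSR is NP-complete on decision trees of width 3.*

Assuming $\mathrm P\ne\mathrm{NP}$, FBDDs of any fixed width $k\ge3$ are therefore strictly easier to explain globally than locally with respect to MSR.

### 5.3 The Locally Interpretable Case

For counting, the comparison is reversed.

**Proposition 6.** *G-CC is #P-hard under polynomial-time Turing reductions on FBDDs of width 3.*

The polynomial bound for G-CC stated by Bassan et al. (2024) thus cannot hold for all FBDDs unless $\mathrm{FP}=\#\mathrm P$. Both propositions are proved in Appendix F.

## 6 Related Work

Equivalence is decidable in deterministic polynomial time when one diagram is ordered (Fortune, Hopcroft and Schmidt, 1978). The same holds when both follow a common graph ordering (Gergov and Meinel, 1994; Sieling and Wegener, 1995), and for tree decision diagrams (Berkholz, Micun and Razgon, 2026).

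Using recent tensor contraction algorithms, Sheshadri (2026) tests set-multilinear circuits on $d$ groups of $m$ variables in time $m^{\varepsilon d}$ times a polynomial, for every fixed $\varepsilon>0$. For FBDDs this gives $2^{\varepsilon n}$ times a polynomial. That is the better bound for diagrams with $n^2$ or more contexts, but it does not give $2^{s^{1-\varepsilon}}$ in general. The same quadratic threshold appears in lower bounds: the best explicit one we know for our weighted model is $\Omega(n^2/\log^2n)$ (Alon, Kumar and Volk, 2020; Volk, 2026).

Several special cases of Theorems 2 and 3 have been studied. Jansen, Qiao and Sarma (2009) treat sums of $k$ diagrams of width one. Anderson, van Melkebeek and Volkovich (2015) treat multilinear read-$k$ formulas, with exponent $k^{O(k)}$. Gurjar et al. (2017) treat sums of $c$ ordered programs, with an exponent exponential in $c$.

We borrow several ideas. Shifting to a good point and then excluding a long monomial is the strategy of Shpilka and Volkovich (2015), who also merge witness points one coordinate at a time. Concentration on logarithmic degree after a shift is due to Agrawal, Saha and Saxena (2013). Weights modulo primes are standard, and using them to remove short differences follows Fenner, Gurjar and Thierauf (2016). The use of codes against branching programs goes back to Okol'nishnikova (1991). Proposition 6 adapts the encoding of satisfiability by two ordered diagrams from Fortune et al. (1978). Our contribution is the band argument and its two uses in Section 4, which require no common variable order.

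## 7 Conclusion

Once a decision tree may share nodes, explaining it globally becomes a derandomization problem. We solved that problem in time $2^{\tilde O(\sqrt s)}$ in general, in quasipolynomial time for polylogarithmically many contexts per feature, and in polynomial time for bounded width. Polynomial time for all FBDDs remains open. Our algorithms never use the fact that an input to an FBDD follows a single path, and that fact may be what is needed to go further.

# Appendix

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For a feature $i$, let $f^0$ and $f^1$ be $f$ with $x_i$ set to $0$ and to $1$. Put $\Delta_i=f^1-f^0$. A multilinear polynomial is zero exactly when it vanishes on $\{0,1\}^n$. Hence $\Delta_i=0$ exactly when flipping $i$ never changes the prediction.

If $\Delta_i=0$, then $i$ can be deleted from every sufficient set. Otherwise there is an $x$ at which $[n]$ is sufficient and $[n]\setminus\{i\}$ is not. So G-FR asks whether $\Delta_i=0$.

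By changing features one at a time, $S$ is globally sufficient exactly when $\Delta_i=0$ for every $i\notin S$. This handles G-CSR and G-MSR.

Supersets of sufficient sets are sufficient, so $i$ is necessary at $x$ exactly when flipping it changes $f(x)$. For Boolean-valued $f$, G-FN therefore asks whether $f^0+f^1-1=0$.

To compute either polynomial, take two copies of the diagram, replace the label $x_i$ by $0$ in one and by $1$ in the other, and connect them in parallel. This needs at most five new edges. In both copies, each context is an original context with $i$ removed. ∎

We repeatedly use the following fact:

> (∗) If there is a path from $u$ to $v$, then $\mathrm{Pre}(u)\subseteq\mathrm{Pre}(v)$, and every feature on that path lies in $\mathrm{Pre}(v)\setminus\mathrm{Pre}(u)$.

Indeed, every path from the source to $u$ can be continued along the given path, and no path repeats a variable. By our normalization, an $x_i$-edge from $u$ to $v$ also satisfies $\mathrm{Pre}(v)=\mathrm{Pre}(u)\cup\{i\}$. It thus raises the level by one if $i\in S$, and leaves it unchanged otherwise.

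**Proof of Proposition 2.** Say that an edge *crosses* $j$ if its tail has level at most $j$ and its head has level greater than $j$. Along a source-to-sink path, levels are nondecreasing and run from $0$ to $|S|$. The path therefore has exactly one edge $e$ crossing $\ell$ and exactly one edge $e'$ crossing $\ell+t-1$, and these are linked. Grouping paths by this pair gives
$$h=\sum_{(e,e')}\mathrm{seg}(e,e')\,q_{e,e'},\qquad q_{e,e'}=[\mathrm{src},\mathrm{tail}\,e]\cdot[\mathrm{head}\,e',\mathrm{snk}].$$
Fix a pair in the sum and let $X=X(e,e')$. Comparing levels gives $|X\cap S|\ge t$. By (∗), $\mathrm{seg}(e,e')$ uses only variables in $X$, while $q_{e,e'}$ is multilinear and uses none of them.

Consider a path with first edge $e$ and last edge $e'$. All its edges have level at most $\ell+t-1$, and those after $e$ have level greater than $\ell$. If $e$ is a variable edge, it raises the level by at most one, so its level is $\ell$. Thus all variables of $\mathrm{seg}(e,e')$ lie in $W$, and none lies in $S\setminus K$.

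The operator $\partial_{S\setminus K}$ therefore acts only on $q_{e,e'}$. Put $r_{e,e'}=\partial_{S\setminus K}\,q_{e,e'}$. This is zero unless $X\cap S\subseteq K$. The remaining pairs satisfy all three claims. ∎

## B Proofs of Proposition 3 and Theorem 1

A family $M$ of subsets of $[n]$ *shatters* $S$ if every subset of $S$ equals $Z\cap S$ for some $Z\in M$. The Sauer–Shelah lemma (Sauer, 1972) states that a family shattering no set of size $d$ has at most $\sum_{j<d}\binom nj\le(n+1)^d$ members.

**Proof of Proposition 3.** Write $w(Z)$ for the weight of $x^Z$. Let $M$ be the family of sets $Z$ for which $x^Z$ is a minimum-weight monomial of $h$, and let $w_0$ be this minimum. Suppose that $M$ shatters a set $S$ of size $d$. Some monomial of $h$ then contains all of $S$, so $S\subseteq\mathrm{Pre}(\mathrm{snk})$.

Since $d\ge t$, there are $\lfloor d/t\rfloor\ge d/(2t)$ disjoint bands of length $t$. The level of a variable edge is determined by its context. Hence one of these bands has
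$$|W|\le 2t\sigma/d\le d.$$
Let $K=W\cap S$. Form a matrix $A$ with rows indexed by $U\subseteq K$ and columns by $V\subseteq[n]\setminus(W\cup S)$. The entry $A_{U,V}$ is the coefficient of $x^Ux^V$ in $\partial_{S\setminus K}h$, viewed as a polynomial with coefficients in $\mathbb Q[x_i:i\in W\setminus S]$. We compute the rank of $A$ over the fraction field of this ring in two ways.

*Upper bound.* View each column as a multilinear polynomial in the variables of $K$. By (1), it lies in the span of the polynomials $\mathrm{seg}(e,e')\,x^{U}$ with $U\subseteq K\setminus X(e,e')$. There are at most $s^22^{|K|-t}<2^{|K|}$ of these. So $\operatorname{rank}A<2^{|K|}$.

*Lower bound.* For each $U\subseteq K$, choose $Z_U\in M$ with $Z_U\cap S=U\cup(S\setminus K)$. Put $V_U=Z_U\setminus(W\cup S)$.

Suppose that two members of $M$ both contain $S\setminus K$ and agree outside $W\cup S$. They can differ only within $W$, and $|W|\le d$, so they are equal. Therefore the columns $V_U$ are distinct, and $Z_U$ is the only member of $M$ that contributes to column $V_U$.

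Every monomial of $A_{U,V}$ has weight at least
$$w_0-w(S\setminus K)-w(U)-w(V),$$
with equality exactly when it comes from a member of $M$. In the square submatrix with columns $V_U$, equality thus holds for exactly one monomial of each diagonal entry, and nowhere else. The sum of these lower bounds is the same along every permutation. Hence the product of the distinguished diagonal terms is the unique lowest-weight term in the expansion of the determinant. The determinant is nonzero, so $\operatorname{rank}A=2^{|K|}$.

This contradiction shows that $M$ shatters no set of size $d$. The Sauer–Shelah lemma completes the proof. ∎

**Proof of Theorem 1.** Take $d$ from Proposition 3 and put $N=(2n+1)^{2d}$. Let $P$ be the set of the first $nN+1$ primes. Its largest member is $n^{O(d)}$. For $p\in P$, define weights $w_p(i)=2^{i-1}\bmod p$.

For a nonzero $\delta\in\{-1,0,1\}^n$, the integer $\sum_i\delta_i2^{i-1}$ is nonzero and has absolute value below $2^n$. It thus has at most $n$ prime divisors, and $\sum_i\delta_iw_p(i)\ne0$ for every other prime $p$. So for any $N$ such vectors, some $p\in P$ gives all of them nonzero weight.

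Let $h\ne0$. Choose $p\in P$ giving nonzero weight to all nonzero $\delta$ with at most $d$ nonzero entries. There are at most $(2n+1)^d$ such vectors. The set $M$ of monomials of $h$ with minimum $w_p$-weight then satisfies the hypothesis of Proposition 3, so $|M|^2\le N$. We may therefore choose $q\in P$ for which the members of $M$ have distinct $w_q$-weights.

Substitute $x_i=y^{w_p(i)}z^{w_q(i)}$ into $h$. The monomials of minimum degree in $y$ are those from $M$. They have distinct degrees in $z$, so they do not cancel. The resulting bivariate polynomial is nonzero and has degree at most $B=n\max P$ in each variable. It is therefore nonzero for some
$$y,z\in\{1,\tfrac12,\dots,\tfrac1{B+1}\}.$$

List the points obtained from all $p,q\in P$ and all these $y,z$. Both the number of points and their bit length are $n^{O(d)}$, where $d=O(\sqrt{\sigma\log s}+\log s)$. A diagram can be evaluated at a point in polynomial time by dynamic programming. The second claim follows from Proposition 1 and the bounds $n,\sigma\le s$. ∎

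## C Proof of Proposition 4

For a check $\theta$ on $K$, define a matrix $B_\theta(a)$ whose $2^{|K|}$ rows are indexed by the multilinear monomials on $K$. Its columns are the coefficient vectors of the spanning polynomials of $V_\theta(a)$, followed by that of $\mu_{K,a}$.

Every entry is a multilinear polynomial in $a$. Hence every minor has degree at most $2^\kappa$ in each coordinate. For a given $a$, we compute the matrix by evaluating each $p_j|_{K,a}$ on $\{0,1\}^K$ and interpolating.

Start with $a=0$, and consider the potential
$$\Phi(a)=\sum_\theta\operatorname{rank}B_\theta(a)\le N2^\kappa.$$
Suppose that $a$ fails a check $\theta$ on $K$. We show how to increase $\Phi$.

We have $\dim V_\theta(a)\le\sum_j2^{|K|-|T_j|}<2^{|K|}$. The polynomials $\prod_{i\in K}(x_i-b_i)$, for $b\in\{0,1\}^K$, are up to sign the indicator functions of the Boolean points. They span all multilinear polynomials on $K$, so one of them lies outside $V_\theta(a)$. Let $a^*$ be $a$ with its coordinates in $K$ replaced by that $b$. Since $V_\theta(a^*)=V_\theta(a)$,
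$$\operatorname{rank}B_\theta(a^*)=\operatorname{rank}B_\theta(a)+1.$$

Assign each check a *witness*: $a^*$ for $\theta$, and $a$ for all other checks. Process the coordinates $i\in K$ in turn. For each, find $\lambda\in\{0,\dots,N2^\kappa\}$ such that setting coordinate $i$ of every witness to $\lambda$ lowers the rank of no check at its own witness. Then make this change.

Such a $\lambda$ exists. For each check, a largest minor that is nonzero at its current witness is a nonzero polynomial in coordinate $i$ of degree at most $2^\kappa$. Each check therefore excludes at most $2^\kappa$ values. We find $\lambda$ by trying all candidates and computing ranks.

The witnesses initially agreed outside $K$, so they now all equal one point $a'$. It satisfies $\Phi(a')>\Phi(a)$. After at most $N2^\kappa$ such repairs, every check is passed. All coordinates stay in $\{0,\dots,N2^\kappa\}$, so the bit complexity is as claimed. ∎

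## D Proof of Theorem 2

Let $h\ne0$ and $a\in\mathbb Q^n$. Expand $h=\sum_U\gamma_U\,\mu_{U,a}$, and choose a set $S$ of minimum size $m$ with $\gamma_S\ne0$. Then $h$ depends on every variable in $S$, so $S\subseteq\mathrm{Pre}(\mathrm{snk})$. For every $K\subseteq S$,
$$(\partial_{S\setminus K}h)|_{K,a}=\gamma_S\,\mu_{K,a}.\tag{2}$$
Indeed, the derivative keeps only terms with $U\supseteq S\setminus K$. The substitution then keeps only those with $U\subseteq S$, and minimality leaves only $U=S$. Similarly, if $\mathbf 1_S$ is the indicator vector of $S$, then
$$h(a+\mathbf 1_S)=\gamma_S\ne0.\tag{3}$$

Put $t=\lfloor2\log s\rfloor+1$ and $\kappa=2ct$. For each $K$ with $|K|\le\kappa$, let $\theta_K$ list the pairs
$$\bigl(\mathrm{seg}(e,e'),\ X(e,e')\cap K\bigr)$$
over all linked $e,e'$ with $|X(e,e')\cap K|\ge t$. This is a check, by (∗) and because $s^22^{-t}<1$. Use Proposition 4 to find a point $a$ passing all of these checks. There are at most $(n+1)^\kappa$ of them.

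Suppose that $m\ge t$ for this $a$. At most $cm$ (feature, context) pairs have their feature in $S$, and there are at least $m/(2t)$ disjoint bands of length $t$. Some band therefore has $|K|\le2ct$. Substituting $a$ outside $K$ in (1) and applying (2) gives $\mu_{K,a}\in V_{\theta_K}(a)$. This contradicts the choice of $a$.

Thus $m<t$. By (3), $h$ is zero exactly when $h(a+\mathbf 1_U)=0$ for all $U$ with $|U|<t$. The total time is $n^{O(c\log s)}$. The difference of two input diagrams has at most $2c$ contexts per feature, which handles equivalence. Proposition 1 handles the global decision queries. ∎

## E Proof of Theorem 3

The factor $\log s$ in Appendix D comes from the $s^2$ terms in (1). For bounded width, we regroup the paths so that the number of terms depends only on $k$.

**The checks.** Let $t$ be the least positive integer with $2^t>(42k^2t)^4$, so that $t=O(\log 2k)$. Put
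$$\kappa=6kt,\qquad L=(6k+1)t,\qquad R=(42k^2t)^4.$$
For every $K$ with $|K|\le\kappa$, take all lists of at most $R$ pairs $(p,T)$ such that $T\subseteq K$, $|T|\ge t$, and one of the following holds:

- $p=1$;
- $p=\mathrm{seg}(e,e')$, where $e,e'$ are linked edges labeled by features in $K$ and $X(e,e')\cap K\subseteq T$.

Each list is a check, by (∗) and because $R2^{-t}<1$. For a given $K$ there are at most $(k^2\kappa^2+1)2^\kappa$ possible pairs. The total number of checks is therefore at most $2^{k^{O(1)}}(n+1)^\kappa$. Use Proposition 4 to find a point $a$ passing all of them.

Let $h\ne0$, and define $S$ and $m$ as in Appendix D. We claim that $m<3L$. Suppose otherwise.

**Choosing a band.** Call an edge an *$S$-edge* if it is labeled by a feature in $S$. There are at most $km$ of them, and their levels lie in $[0,m)$. This range contains at least $m/(6L)$ disjoint intervals of length $3L$. One of them, $J$, contains the levels of at most $6kL\le42k^2t$ of the $S$-edges.

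The middle third of $J$ consists of $6k+1$ bands of length $t$. One of these, $[\ell,\ell+t)$, contains the levels of at most $6kL/(6k+1)=\kappa$ of the $S$-edges. Let $K$ be the set of their features, so $|K|\le\kappa$.

**Grouping the paths.** The operator $\partial_{S\setminus K}$ annihilates the contribution of every source-to-sink path that omits a variable of $S\setminus K$. Any other path has at least $m-\kappa$ $S$-edges. Their levels strictly increase, so they miss at most $\kappa<L$ values in $[0,m)$. Such a path therefore has an $S$-edge with level in the first third of $J$, and another with level in the last third.

Let $e^-$ be the path's last $S$-edge of level below $\ell$, and $e^+$ its first $S$-edge of level at least $\ell+t$. Both levels lie in $J$.

For any path having such edges $e^-,e^+$ with levels in $J$, define its *signature* as follows. It consists of $e^-$ and $e^+$, together with the first and last $S$-edges $e,e'$ strictly between them, if there are any. All $S$-edges between $e^-$ and $e^+$ have levels in the band. Hence there are at most $(42k^2t)^2(\kappa^2+1)\le R$ signatures. We have just shown that paths without a signature contribute nothing to $\partial_{S\setminus K}h$.

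**One signature.** The paths with a given signature sum to $p\cdot A\cdot C$. Here $p=\mathrm{seg}(e,e')$, or $p=1$ if there is no intermediate $S$-edge, and
$$A=[\mathrm{src},\mathrm{tail}\,e^-]\cdot\mathrm{label}(e^-)\cdot\mathrm{label}(e^+)\cdot[\mathrm{head}\,e^+,\mathrm{snk}].$$
The factor $C$ accounts for the connecting subpaths, which contain no $S$-edge. So $C$ uses no variable in $S$. Put
$$T=\bigl(\mathrm{Pre}(\mathrm{tail}\,e^+)\setminus\mathrm{Pre}(\mathrm{head}\,e^-)\bigr)\cap S.$$
The head of $e^-$ has level at most $\ell$, so $|T|\ge t$. By (∗), $A$ is multilinear and uses no variable in $T$. Also by (∗), $X(e,e')\cap K\subseteq T$ when $e,e'$ are present. Finally, $p$ uses no variable in $S\setminus K$.

It follows that $\partial_{S\setminus K}(pAC)=p\,C\,\partial_{S\setminus K}A$, which is zero unless $T\subseteq K$. If $T\subseteq K$, substituting $a$ outside $K$ gives $p|_{K,a}$ times a multilinear polynomial in the variables of $K\setminus T$.

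**Conclusion.** The pairs $(p,T)$ with $T\subseteq K$ form one of our checks, say $\theta$. Summing over signatures and using (2) gives $\mu_{K,a}\in V_\theta(a)$, a contradiction.

Thus $m<3L=O(k\log 2k)$. By (3), evaluating $h(a+\mathbf 1_U)$ for all $|U|<3L$ decides whether $h=0$. The total time is $2^{k^{O(1)}}n^{O(k\log 2k)}$. The reductions from equivalence and from the global decision queries at most double the width. ∎

## F Proofs of Propositions 5 and 6

**Proof of Proposition 5.** MSR is in NP because sufficiency in a tree can be checked by a traversal. For hardness, we reduce from vertex cover in graphs of maximum degree 3, which is NP-complete (Garey, Johnson and Stockmeyer, 1976).

Introduce a feature $z_v$ for each vertex and a feature $y_j$ for each edge $e_j$. The tree tests $y_1,y_2,\dots$ in order and outputs 1 if all are 1. At the first $y_j=0$, with $e_j=\{u,v\}$, it outputs $z_u\vee z_v$ using one node for each of the two features. The width is at most 3. Let $x$ be the all-ones input, so $f(x)=1$.

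An input with output 0 must be zero on some triple $\{y_j,z_u,z_v\}$. Conversely, setting just one such triple to zero gives output 0. Hence a set is sufficient at $x$ exactly when it meets every triple. Any $y_j$ in such a set can be replaced by the feature of an endpoint of $e_j$. The minimum size of a sufficient set is therefore the vertex cover number. ∎

**Proof of Proposition 6.** We reduce from counting the satisfying assignments of a CNF formula $\varphi$ in which every variable occurs. Introduce one feature for each of the $r$ occurrences of variables in $\varphi$.

Let $g$ read these features clause by clause and accept if every clause is satisfied. It needs one node per feature. Let $g'$ read them variable by variable and accept if all occurrences of each variable have the same value. It needs at most two nodes per feature. The formula $\varphi$ has exactly $2^r\Pr[g=g'=1]$ satisfying assignments.

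Let $f$ test a new feature and continue with $g$ or $g'$ according to its value. This is an FBDD of width at most 3. Let $S$ contain every feature except the new one. The answer to G-CC on $(f,S)$ is
$$1-\tfrac12\Pr[g\ne g']=1-\tfrac12\Pr[g=1]-\tfrac12\Pr[g'=1]+\Pr[g=g'=1].$$
The probabilities $\Pr[g=1]$ and $\Pr[g'=1]$ are the values of the two diagrams at $(\tfrac12,\dots,\tfrac12)$. One G-CC query therefore determines the number of satisfying assignments of $\varphi$. ∎
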